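# Worst-Case Energy Tails for Small-Gain Loops with Probabilistic Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers discrete-time feedback loops with an i.i.d. input delay, whose delay-free part is strictly causal and has $\ell_2$ gain at most $\gamma<1$. Such loops are stable in expectation. It is shown how large their random energy can nevertheless be. Over this class, the worst case of every increasing convex cost of the energy is determined exactly by one random series, built from the number $N$ of times a packet is read. Consequently, the $q$th moment of the energy, $q\ge1$, is bounded over the class if and only if $\gamma^{2q}\mathbb E N^q<1$. Between the deterministic and mean-square gain thresholds, the energy obeys a power-law tail bound, whose exponent is attained when the delay is bounded. The moment criterion extends to networks with independent links and a weighted gain bound, including links that hold the newest packet. It also yields a sufficient linear matrix inequality condition for linear systems.

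*Key words:* time-delays, stochastic control, small-gain theorem, moment stability, heavy tails

## 1 Introduction

Control signals sent over a network arrive with delays that vary at random. A designer can guard against every possible delay sequence [4,7], or can ask for stability only on average. The second choice permits larger gains, but says little about rare, large transients.

LoCicero, Strong, and Bridgeman [10] develop the second choice for independent, identically distributed (i.i.d.) input delays. They ask whether input-output stability in expectation is strong enough for practice, and use Markov's inequality to show that it makes the output energy finite almost surely. That argument bounds the probability of an energy above $t$ by a multiple of $1/t$. A quantitative question remains: *given the loop gain and the delay distribution, how heavy can the tail of the closed-loop energy be?*

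Existing exact results mostly concern one known linear system. Reference [9] gives a necessary and sufficient mean-square condition for linear time-invariant (LTI) loops with random transmission delays. Higher even moments of a randomly switched linear system can be tested through Kronecker powers [12]. Power laws are classical for random linear recursions [5,8], and have been found in networked control and estimation [3,11]; see Reference [14] for an overview. These results do not bound the tail over all nonlinear or uncertain loops of a given gain.

In this paper, the question is answered for strictly causal loops of gain below one. Theorem 1 finds the exact worst case of every increasing convex cost of the energy. Theorem 2 deduces the gain threshold for each moment and the worst tail exponent. The thresholds run continuously from the mean-square small-gain condition to the deterministic one. Theorem 3 extends them to networks and to receivers that hold the newest packet. As in other converse small-gain theorems [13], necessity refers to the whole class of loops, and a particular loop may do better. Theorem 4 shows that heavy tails occur even in a second-order LTI loop.

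Several ideas are borrowed. The extremal loop is a form of bold play [2], and Lemma 1 rests on the extremal property of mutually exclusive risks [1]. The tail exponent of the extremal series is that of Kesten and Goldie [5,8], and Corollary 1 uses Hoeffding's comparison of Bernoulli sums [6]. The needed versions are proved below. The contribution is that this series dominates every loop, together with the resulting criteria.

### 1.1 Preliminaries

Signals take values in $\mathbb R^m$ and vanish at negative times. Write $\|u\|_{[T]}^2=\sum_{k=0}^T|u(k)|^2$, which is zero for $T=-1$. The *energy* of $u$ is $\mathcal E=\|u\|^2=\sum_{k\ge0}|u(k)|^2$. For a random variable, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, and $y_+=\max(y,0)$.

A *cost* is a nondecreasing convex function $\phi:\mathbb R_+\to\mathbb R_+$. A function $\Phi(x,y)$ is *supermodular* if its increments in $x$ are nondecreasing in $y$. Examples are $\phi(c+ax+by)$ with $a,b,c\ge0$, and $h(x)f(y)$ with $h,f$ nondecreasing.

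The delays $w_0,w_1,\dots$ are i.i.d. on $\mathbb Z_{\ge0}$, with $p_j=\mathbb P(w_k=j)$. The number of nonzero $p_j$ is $n\le\infty$. If $n<\infty$, the largest delay is $w_M$. The $\sigma$-algebra generated by $w_0,\dots,w_k$ is $\mathcal F_k$, and $\mathcal F_{-1}$ is trivial.

The delayed signal is $v(t)=u(t-w_t)$. Call $u(k)$ *packet* $k$, and say that it is *read* at time $t$ if $t-w_t=k$. Its *read count* is
$$N_k=\sum_{j\ge0}\mathbf 1\{w_{k+j}=j\}.$$
Each $N_k$ is independent of $\mathcal F_{k-1}$ and is distributed as a sum $N$ of independent Bernoulli variables with means $p_j$. Hence $\mathbb EN=1$ and $\mathbb Ee^{N}\le e^{e-1}$. Define
$$\nu_q=\|N\|_q,\qquad q\ge1.$$
If $n\ge2$, then $\nu_q$ increases strictly and continuously from $\nu_1=1$ to the limit $n$.

### 1.2 A Motivating Counterexample

Stability in expectation does not ensure that the energy has finite variance, even for a delay of at most one step. Let $w_k$ be $0$ or $1$ with equal probability, so that $\mathbb EN^2=3/2$. Close the loop with $u(0)=1$, $u(k)=0$ for odd $k$, and
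$$u(2r+2)=\gamma\sqrt{v(2r)^2+v(2r+1)^2}.$$
This feedback has gain $\gamma$, and $u(2r+2)^2=\gamma^2N_{2r}u(2r)^2$ with independent $N_{2r}$. Therefore $\mathbb E\mathcal E=1/(1-\gamma^2)$ for $\gamma<1$. However, $\mathbb E\mathcal E^2\ge\sum_r(3\gamma^4/2)^r=\infty$ once $\gamma^4\ge2/3$.

One might try to prove that $\gamma^4<2/3$ is safe for all loops by multiplying gains. For deterministic inputs, Minkowski's inequality does give $\mathbb E\|v\|^4\le\frac32\|u\|^4$. Feedback inputs depend on past delays, however, and for them this bound is false. Send $u(0)=1$, and send $u(2)=1$ only if the first packet was read twice. Then $\mathbb E\|v\|^4/\mathbb E\|u\|^4=23/14>3/2$. The threshold $2/3$ is nonetheless correct, but a different argument is needed.

## 2 Worst-Case Energy Theory

This section defines the class of loops. Theorem 1 then identifies its worst case, and Theorem 2 converts this into moment and tail bounds.

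**Definition 1.** *Given $\gamma,\beta>0$, a $(\gamma,\beta)$-loop is a random signal $u$ such that each $u(k)$ is $\mathcal F_{k-1}$-measurable and, with $v(t)=u(t-w_t)$, almost surely*
$$\|u\|_{[T]}^2\le\beta+\gamma^2\|v\|_{[T-1]}^2\qquad\text{for all }T\ge0.\tag{1}$$

This covers any input-delayed plant and controller whose delay-free series connection is strictly causal with gain at most $\gamma$. They may be nonlinear, time-varying, and aware of past delays. The constant $\beta$ accounts for initial conditions and disturbances. For instance, if $u=Gv+\eta$, where $G$ has gain $\gamma_0<\gamma$ and $\eta\in\ell_2$, then Equation 1 holds with $\beta=\gamma^2\|\eta\|^2/(\gamma^2-\gamma_0^2)$. Throughout, $g=\gamma^2$.

The main difficulty is that many packets are in transit at once, and their read counts are dependent. Let
$$R_k=\sum_{t\ge k}|v(t)|^2\,\mathbf 1\{t-w_t<k\}$$
be the energy that packets older than $k$ have yet to deliver. The next lemma shows that the dependence is favorable.

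**Lemma 1.** *Fix $w_0,\dots,w_{k-1}$ and $u(0),\dots,u(k-1)$. Let $N'$ be a copy of $N$ independent of the delays. If $\Phi:\mathbb R_+^2\to\mathbb R_+$ is continuous, nondecreasing, and supermodular, then $\mathbb E\Phi(R_k,N_k)\le\mathbb E\Phi(R_k,N')$.*

**PROOF.** Write $R_k=\sum_{t\ge k}\xi_t$ and $N_k=\sum_{t\ge k}\zeta_t$, where $\xi_t$ and $\zeta_t$ are the contributions of time $t$. The pair $(\xi_t,\zeta_t)$ is a function of $w_t$ alone. Only one packet is read at a time, so $\xi_t\zeta_t=0$. Let $(\zeta'_t)$ be an independent copy of $(\zeta_t)$.

For $x_0,y_0\ge0$, put $\Psi(x,y)=\Phi(x_0+x,y_0+y)$. Supermodularity gives $\Psi(x,y)\ge\Psi(x,0)+\Psi(0,y)-\Psi(0,0)$, with equality if $xy=0$. Thus
$$\mathbb E\Psi(\xi_t,\zeta_t)=\mathbb E\Psi(\xi_t,0)+\mathbb E\Psi(0,\zeta'_t)-\Psi(0,0)\le\mathbb E\Psi(\xi_t,\zeta'_t).$$
Truncate both sums at time $T$ and replace $\zeta_t$ by $\zeta'_t$ one index at a time, conditioning on the other indices. No replacement decreases the expectation. Monotone convergence as $T\to\infty$ completes the proof. ∎

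Let $N^{(1)},N^{(2)},\dots$ be independent copies of $N$, and define
$$M_0=1,\qquad M_r=\prod_{i=1}^r gN^{(i)},\qquad \Pi=\sum_{r\ge0}M_r.$$
Such a series is called a perpetuity. For $g<1$ it has mean $1/(1-g)$. If $N'$ is a copy of $N$ independent of $\Pi$, then
$$1+gN'\Pi\ \text{ has the same law as }\ \Pi.\tag{2}$$

The loop of Section 1.2 generalizes to the *accumulator* of period $L$. It is the scalar $(\gamma,\beta)$-loop with
$$u(0)=\sqrt\beta,\qquad u(rL)=\gamma\Big(\sum_{t=(r-1)L}^{rL-1}v(t)^2\Big)^{1/2}\quad(r\ge1),$$
and $u(k)=0$ at all other times.

**Theorem 1.** *Consider any i.i.d. delay and let $\gamma<1$. For every $(\gamma,\beta)$-loop and every cost $\phi$,*
$$\mathbb E\phi(\mathcal E)\le\mathbb E\phi(\beta\Pi).\tag{3}$$
*The right-hand side is the supremum of the left over accumulators. It is also the supremum over loops closed by linear periodic systems, if the signal dimension $m$ is unrestricted. If the delay is bounded and $L>w_M$, the energy of the accumulator has exactly the law of $\beta\Pi$.*

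**PROOF.** The idea is to run the given loop until time $k$, and then credit its remaining resources with the return $\Pi$. Postponing this switch by one step is shown never to increase the expected cost. Sharpness is verified last.

Let $a_k=|u(k)|^2$, and define
$$S_k=\|u\|^2_{[k-1]},\qquad c_k=\beta+g\|v\|^2_{[k-1]}-S_k,\qquad W_k=c_k+gR_k.$$
The variables $a_k,S_k,c_k$ are $\mathcal F_{k-1}$-measurable, and Equation 1 gives $a_k\le c_k\le W_k$. Since $\|v\|_{[k-1]}^2+R_k=\sum_{j<k}a_jN_j$,
$$W_0=\beta,\qquad W_{k+1}=W_k-a_k+ga_kN_k.$$
Take $\Pi$ and $N'$ independent of each other and of the delays, and set $Z_k=S_k+W_k\Pi$. Then
$$Z_{k+1}=S_k+a_k+(c_k-a_k+gR_k+ga_kN_k)\Pi.$$
Given $\mathcal F_{k-1}$ and $\Pi$, the cost $\phi(Z_{k+1})$ is a continuous, nondecreasing, supermodular function of $(R_k,N_k)$. By Lemma 1,
$$\mathbb E\phi(Z_{k+1})\le\mathbb E\phi\big(S_k+(W_k-a_k)\Pi+a_k\Pi'\big),\qquad\Pi'=1+gN'\Pi.$$
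Put $\theta=a_k/W_k\in[0,1]$, with $\theta=0$ if $W_k=0$. By convexity, the right-hand side is at most
$$\mathbb E\big[(1-\theta)\,\phi(S_k+W_k\Pi)\big]+\mathbb E\big[\theta\,\phi(S_k+W_k\Pi')\big].$$
Both $\Pi$ and $\Pi'$ are independent of $(\theta,S_k,W_k)$, and they have the same law by Equation 2. The sum therefore equals $\mathbb E\phi(Z_k)$. It follows that
$$\mathbb E\phi(S_k)\le\mathbb E\phi(Z_k)\le\mathbb E\phi(Z_0)=\mathbb E\phi(\beta\Pi).$$
Letting $k\to\infty$ proves Equation 3.

For the accumulator, let $K_r$ count the reads of packet $rL$ at times $rL,\dots,rL+L-1$. The $K_r$ are i.i.d., and
$$|u((r+1)L)|^2\ge gK_r|u(rL)|^2.\tag{4}$$
If $L>w_M$, equality holds and $K_r$ has the law of $N$, which proves the last claim. In general, $\mathcal E\ge\beta\sum_rg^rK_0\cdots K_{r-1}$. Each $K_r$ is distributed as the sum of the first $L$ Bernoulli terms of $N$. These lower bounds can thus be coupled to increase to $\beta\Pi$ as $L\to\infty$, and monotone convergence gives the supremum.

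For linear systems, take $m=L^d$, $u(0)=(\sqrt\beta,0,\dots,0)$, and $u(k)=0$ unless $L$ divides $k$. Let $u(rL)/\gamma$ list the first coordinates of the preceding $L$ values of $v$, then their second coordinates, and so on up to coordinate $m/L$. This system is linear and periodic, and satisfies Equation 1. By induction, $u(rL)$ is supported on the first $L^r$ coordinates for $r\le d$. Nothing is discarded in the first $d$ periods, so Equation 4 holds for $r<d$. Letting $d,L\to\infty$ gives the same supremum. ∎

**Theorem 2.** *Consider any i.i.d. delay.*

*(a) Let $q\ge1$ and $\rho=\gamma^2\nu_q$. If $\rho<1$, every $(\gamma,\beta)$-loop satisfies*
$$\|\mathcal E\|_q\le\frac{\beta}{1-\rho}.$$
*If $\rho\ge1$, then $\mathbb E\mathcal E^q$ is unbounded over these loops. If in addition $\rho>1$ or the delay is bounded, it is infinite for some accumulator.*

*(b) Let $1/n<\gamma^2<1$, and let $\kappa>1$ be the unique solution of $\gamma^2\nu_\kappa=1$. Every $(\gamma,\beta)$-loop satisfies, for $t>0$,*
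$$\mathbb P(\mathcal E>\beta t)\le\Big(\frac{\kappa}{\kappa-1}\Big)^{\kappa}\frac{t^{-\kappa}}{(1-\alpha)^{\kappa+1}},\qquad\alpha=g^{1/(\kappa+1)}.\tag{5}$$
*If the delay is bounded and $L>w_M$, the accumulator satisfies $\mathbb P(\mathcal E>\beta t)\ge(gnt)^{-\kappa}$ for $t\ge1$.*

**PROOF.** (a) If $\rho<1$, then $\gamma<1$, and Minkowski's inequality gives $\|\Pi\|_q\le\sum_r\rho^r$. Apply Theorem 1 with $\phi(y)=y^q$. Conversely, Equation 4 holds for any $\gamma$, so the accumulator has
$$\mathbb E\mathcal E^q\ge\beta^q\sum_{r\ge0}\big(g^q\,\mathbb EK_0^q\big)^r.\tag{6}$$
As $L\to\infty$, the ratio $g^q\mathbb EK_0^q$ increases to $\rho^q$. For a bounded delay, it equals $\rho^q$ once $L>w_M$. The remaining claims follow.

(b) Fix $s>0$, and let $\sigma$ be the first $r$ with $M_r>s$. Since $M_r^\kappa$ is a nonnegative martingale,
$$\mathbb E[M_\sigma/s;\ \sigma<\infty]\le\mathbb E[(M_\sigma/s)^\kappa;\ \sigma<\infty]\le s^{-\kappa}.$$
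If more than $j$ terms of $\Pi$ exceed $s$, then $M_r>s$ for some $r\ge\sigma+j$. Given the history up to $\sigma$, the sequence $(M_r)_{r\ge\sigma+j}$ is a nonnegative supermartingale with initial mean $g^jM_\sigma$. By the maximal inequality,
$$\mathbb P(\text{more than $j$ terms exceed }s)\le g^js^{-\kappa}.$$

Take $s_j=t(1-\alpha)\alpha^j$. If at most $j$ terms exceed $s_j$ for every $j\ge0$, then sorting the terms shows $\Pi\le\sum_js_j=t$. Because $g\alpha^{-\kappa}=\alpha$,
$$\mathbb P(\Pi>t)\le\sum_{j\ge0}g^js_j^{-\kappa}=(1-\alpha)^{-\kappa-1}t^{-\kappa}.$$
For $0<s<t$, Theorem 1 with $\phi(y)=(y/\beta-s)_+$ now gives
$$\mathbb P(\mathcal E>\beta t)\le\frac{\mathbb E(\Pi-s)_+}{t-s}\le\frac{(1-\alpha)^{-\kappa-1}s^{1-\kappa}}{(\kappa-1)(t-s)}.$$
Choosing $s=t(\kappa-1)/\kappa$ yields Equation 5.

For the lower bound, define $\sigma$ with $s=t\ge1$. Let $\widetilde{\mathbb P}$ make the $N^{(i)}$ i.i.d. with probabilities $(gj)^\kappa\mathbb P(N=j)$. The variable $Y=(gN)^\kappa$ is nonconstant with mean one, so
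$$\widetilde{\mathbb E}\ln(gN)=\kappa^{-1}\mathbb E[Y\ln Y]>0.$$
By the strong law, $\widetilde{\mathbb P}(\sigma<\infty)=1$. Since $M_\sigma\le gnt$,
$$1=\widetilde{\mathbb P}(\sigma<\infty)=\mathbb E[M_\sigma^\kappa;\ \sigma<\infty]\le(gnt)^\kappa\,\mathbb P(\Pi>t).$$
The accumulator's energy has the law of $\beta\Pi$, so the result follows. ∎

In particular, the energy has uniformly bounded second moment exactly when
$$\gamma^4\Big(2-\sum_jp_j^2\Big)<1.$$
The worst case depends on the probabilities $p_j$, but not on the delay lengths to which they are assigned. The next result orders distributions accordingly. Let $b_q=e^{-1}\sum_{j\ge1}j^q/j!$ be the $q$th moment of a Poisson variable of mean one. For integer $q$, these are the Bell numbers $1,2,5,15,\dots$

**Corollary 1.** *Let $\gamma<1$. Moving two probabilities $p_i,p_j$ closer together, with their sum fixed, does not decrease any worst-case cost $\mathbb E\phi(\beta\Pi)$. Hence the uniform distribution is worst among those on $n<\infty$ values. For $q\ge1$, $\mathbb E\mathcal E^q$ is bounded over all i.i.d. delays and all $(\gamma,\beta)$-loops if and only if $\gamma^{2q}b_q<1$.*

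**PROOF.** Let $N''$ be $N$ without its $i$th and $j$th terms, and let $\Delta$ denote the forward difference. For a cost $f$,
$$\mathbb Ef(N)=\mathbb E\big[f(N'')+(p_i+p_j)\Delta f(N'')+p_ip_j\Delta^2f(N'')\big].$$
The move increases $p_ip_j$, so it does not decrease $\mathbb Ef(N)$. Each partial sum of $\Pi$ is affine and nondecreasing in each $N^{(r)}$. Replacing these one at a time and taking the limit proves the first claim. Finitely many such moves lead to the uniform distribution.

On the nonnegative integers, $f(y)\ge f(0)+y\Delta f(0)$, with equality at $0$ and $1$. Replacing each Bernoulli term of $N$ by a Poisson term of the same mean therefore gives $\mathbb EN^q\le b_q$. For uniform delays, $N$ converges in law to the Poisson variable as $n\to\infty$, so $\mathbb EN^q\to b_q$ by Fatou's lemma. Theorem 2(a) and Equation 6 finish the proof. ∎

## 3 Identifying Moment Stability for Networks with Probabilistic Delays

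### 3.1 General Criteria

This section allows several links, each of one of two kinds.

- A *sampling link* is the delay $v(t)=u(t-w_t)$ considered so far.
- In a *holding link*, $w_k$ is instead the transit time of packet $k$. The $w_k$ are i.i.d. on $\mathbb Z_{\ge0}\cup\{\infty\}$, with $\mathbb P(w_k<\infty)>0$. At time $t$, the receiver reads the packet with the largest $k$ such that $k+w_k\le t$. It outputs zero if there is none.

Holding links model dropouts and the discarding of outdated packets. The delays they produce are generally correlated in time.

For either kind, $N_k$ is the number of reads of packet $k$, and $R_k$ is the energy delivered at times $t\ge k$ by packets older than $k$. The count $N_k$ depends only on $w_k,w_{k+1},\dots$, and its law does not depend on $k$. The symbols $N$ and $\nu_q$ now refer to this law.

**Lemma 2.** *For either kind of link, $\mathbb EN=1$ and all moments of $N$ are finite. Fix $w_0,\dots,w_{k-1}$ and $u(0),\dots,u(k-1)$. If $h:\mathbb R_+\to\mathbb R_+$ is continuous and nondecreasing, and $f$ is a cost, then*
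$$\mathbb E[h(R_k)f(N_k)]\le\mathbb E[h(R_k)]\,\mathbb E[f(N)].$$

**PROOF.** For a sampling link, apply Lemma 1. For a holding link, let
$$\tau=\min_{j>k}(j+w_j)-k,\qquad\sigma=\min(w_k,\tau).$$
Packet $k$ is read at time $k+r$ exactly when $w_k\le r<\tau$. No older packet is read at time $k+r$ if $r\ge\sigma$, and for $r<\sigma$ the value read is determined by the fixed data. Hence $h(R_k)=\tilde h(\sigma)$ for a nondecreasing $\tilde h\ge0$.

Put $F(r)=\mathbb P(w_k\le r)$. Then
$$H(r):=\mathbb P(\tau>r)=\prod_{i=0}^{r-1}(1-F(i)).$$
This decays geometrically, and $N_k\le\tau$, so all moments are finite. Also $\mathbb P(\sigma>r)=H(r+1)$, which gives $\mathbb P(\sigma=r)=F(r)H(r)$.

For an integer $l\ge0$, the function $\psi_l(r)=\prod_{i=r}^{r+l-1}(1-F(i))$ is nonincreasing in $r$. Moreover,
$$(N_k-l)_+=\sum_{r\ge0}\mathbf 1\{w_k\le r,\ \tau>r+l\}.$$
The $r$th event has probability $F(r)H(r+l)=\mathbb P(\sigma=r)\psi_l(r)$. Thus $\mathbb E(N-l)_+=\mathbb E\psi_l(\sigma)$, and $l=0$ gives $\mathbb EN=1$. On the $r$th event $\sigma\le r$, so
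$$\mathbb E[\tilde h(\sigma)(N_k-l)_+]\le\mathbb E[\tilde h(\sigma)\psi_l(\sigma)]\le\mathbb E[\tilde h(\sigma)]\,\mathbb E(N-l)_+.$$
The second step is Chebyshev's inequality for oppositely monotone functions. On the integers, every cost is $f(0)$ plus a nonnegative combination of the functions $(y-l)_+$, and the result follows. ∎

**Theorem 3.** *Consider finitely many mutually independent sampling or holding links, with inputs $u^i$, outputs $v^i$, and constants $\nu_q^i$, where $q\ge1$. Suppose each $u^i(k)$ is a function of the link variables at times before $k$. Suppose also that, for some $X_i\succ0$ and $g_i,\beta>0$, almost surely*
$$\sum_i\|X_i^{1/2}u^i\|_{[T]}^2\le\beta+\sum_ig_i\|X_i^{1/2}v^i\|^2_{[T-1]}\qquad\text{for all }T\ge0.\tag{7}$$
*If $\rho:=\max_ig_i\nu_q^i<1$, then*
$$\Big\|\sum_i\|X_i^{1/2}u^i\|^2\Big\|_q\le\frac\beta{1-\rho}.$$
*If $\rho\ge1$, the left-hand side is unbounded over networks satisfying Equation 7.*

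**PROOF.** Links commute with constant matrices, so take $X_i=I$. Order all packets by sending time, breaking ties by link index. Consider packet $k$ of link $i$, and let $a$ be its energy. Let $S$ be the total energy of the earlier packets, and define
$$Z=\beta+\sum_{(j,l)\text{ earlier}}(g_lN_j^l-\rho)\,|u^l(j)|^2.$$
Condition on all link variables before time $k$, and on all variables of the links other than $i$. This fixes $a$ and $S$, and gives $Z=c+g_iR_k^i$ for a fixed $c$. By Equation 7,
$$c\ge\beta+\sum_lg_l\|v^l\|^2_{[k-1]}-\rho S\ge a+(1-\rho)S.\tag{8}$$

The value of $Z$ for the next packet is
$$Z^+=Z-a+aY,\qquad Y=1-\rho+g_iN_k^i,$$
and $\|Y\|_q\le1$ by Minkowski's inequality. Since $a\le Z$, convexity gives
$$(Z^+)^q\le Z^{q-1}(Z-a)+aZ^{q-1}Y^q.$$
Lemma 2, applied under the conditioning, gives $\mathbb E[aZ^{q-1}Y^q]\le\mathbb E[aZ^{q-1}]$. Hence $\mathbb E(Z^+)^q\le\mathbb EZ^q$. The first value of $Z$ is $\beta$, so Equation 8 gives $(1-\rho)\|S\|_q\le\beta$ at every packet. Monotone convergence proves the bound.

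If $g_i\nu_q^i\ge1$, place an accumulator of gain $\sqrt{g_i}$ on link $i$ and send zero on the others. For either kind of link, $K_r$ depends only on $w_{rL},\dots,w_{rL+L-1}$, and $K_0$ increases to $N_0$ as $L\to\infty$. Equation 6 therefore applies and gives unboundedness. ∎

Equation 7 is a dissipation inequality for the delay-free part of the network. Theorem 3 says that, for the $q$th moment, link $i$ can be treated in this inequality as a deterministic operator of gain $(\nu_q^i)^{1/2}$.

For example, suppose each packet is lost with probability $\delta<1$ and otherwise arrives at once, and the last value is held. Then $\psi_l=\delta^l$, so
$$\mathbb EN^2=2\sum_{l\ge0}\mathbb E(N-l)_+-1=\frac{1+\delta}{1-\delta}.$$
The exact second-moment condition for a single such link is $\gamma^4<(1-\delta)/(1+\delta)$.

### 3.2 LMI Criteria

For LTI networks, Equation 7 follows from a linear matrix inequality (LMI) whose size depends on neither $q$ nor the delay lengths.

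**Corollary 2.** *Let $x(k+1)=Ax(k)+Bv(k)$ and $u(k)=Cx(k)$, where $u$ and $v$ stack the signals of links as in Theorem 3, and $x(0)$ is deterministic. Suppose there exist $\rho\in(0,1)$, $P\succ0$, and $X=\mathrm{diag}(X_i)\succ0$ such that*
$$\begin{bmatrix}A^TPA-P+C^TXC&A^TPB\\B^TPA&B^TPB-\rho\,\mathrm{diag}(X_i/\nu_q^i)\end{bmatrix}\preceq0.$$
*Then $\big\|\sum_ku^T(k)Xu(k)\big\|_q\le x^T(0)Px(0)/(1-\rho)$.*

**PROOF.** The case $x(0)=0$ is trivial. Otherwise, evaluate the quadratic form at $(x(k),v(k))$ for $k<T$ and at $(x(T),0)$. Summing gives Equation 7 with $\beta=x^T(0)Px(0)$ and $g_i=\rho/\nu_q^i$. ∎

This condition is only sufficient for a given LTI system. However, the next theorem shows that it cannot be replaced by the mean-square condition for any $q>1$.

**Theorem 4.** *Consider a sampling link with bounded delay and $p_ip_{i+1}>0$ for some $i$. Close the loop with*
$$x(k+1)=\frac{v(k)+x(k)}{\sqrt2},\qquad u(k+1)=\gamma\,\frac{v(k)-x(k)}{\sqrt2},$$
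*where $x(0)=0$ and $u(0)=1$. This is a $(\gamma,1)$-loop. There exist $\gamma_0<1$ and $J>0$, depending only on the delay distribution, such that $\mathbb E\mathcal E^q=\infty$ whenever $\gamma_0<\gamma<1$ and $q\ge1+J(1-\gamma)$.*

**PROOF.** The identity $x(k+1)^2+\gamma^{-2}u(k+1)^2=x(k)^2+v(k)^2$ gives Equation 1, and also $x(k)^2\le\|v\|^2\le n\mathcal E$. On the state $z(k)=(x(k),u(k),\dots,u(k-w_M))$, define the positive definite form
$$V_k=x(k)^2+\sum_{j=0}^{w_M}\mathbb P(w_0\ge j)\,u(k-j)^2.$$
First take $\gamma=1$ and allow any $z(0)\ne0$. Then
$$V_{k+1}-V_k=u(k-w_k)^2-\sum_jp_ju(k-j)^2,$$
so $V_k$ is a martingale.

Suppose it were constant along every possible delay sequence. Comparing $w_k=i$ with $w_k=i+1$ gives $|u(k-i)|=|u(k-i-1)|$. Thus $|u(t)|$ has one value $b$ for all $t\ge-i-1$ and all sequences. If $u(k-i)=-u(k-i-1)\ne0$, the same two choices give $(b-x(k))^2=(b+x(k))^2=2b^2$, which is impossible. So $u(t)$ equals a constant $\bar u$ for $t\ge-i-1$. For all $k\ge w_M$, the equation for $u$ then gives $x(k)=(1-\sqrt2)\bar u$, and the equation for $x$ gives $x(k+1)=(\sqrt2-1)\bar u$. Hence $\bar u=0$ and $z(k)=0$, contradicting $V_k=V_0>0$.

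On the ellipsoid $V_0=1$, the sets of initial states with $\mathbb P(V_L\ne1)>0$ are open. They increase with $L$ by the martingale property, and they cover the ellipsoid by the preceding paragraph. By compactness, one $L$ works for all initial states. Strict convexity and compactness then give $\mathbb E[V_L\ln V_L]\ge2\epsilon$ on the ellipsoid, for some $\epsilon>0$.

For each of the finitely many delay sequences of length $L$, $V_L$ is polynomial in $\gamma$ and $z(0)$. So there is $J'>0$ such that, for $\gamma<1$ close to one and uniformly on the ellipsoid,
$$\mathbb E[V_L\ln V_L]\ge\epsilon,\qquad\mathbb EV_L\ge1-J'(1-\gamma).$$
Take $J=2J'/\epsilon$. Since $y^q\ge y+(q-1)y\ln y$, every $q\ge1+J(1-\gamma)$ satisfies $\mathbb EV_L^q\ge1+J'(1-\gamma)$. Homogeneity and the Markov property give $\mathbb EV_{rL}^q\to\infty$. For the stated initial condition $V_k\le(n+1)\mathcal E$, so $\mathbb E\mathcal E^q=\infty$. ∎

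The derivative of $\ln\nu_q$ at $q=1$ is $\mathbb E[N\ln N]$. The exponent in Theorem 2 therefore satisfies
$$\kappa-1\sim\frac{2(1-\gamma)}{\mathbb E[N\ln N]}\qquad\text{as }\gamma\to1.$$
For the delays in Theorem 4, this order is attained, up to a constant factor, by a second-order LTI loop.

### 3.3 Comparison with Deterministic and Mean-Square Results

For a sampling link, the conditions $\gamma^2\nu_q<1$ join two familiar tests. At $q=1$ the condition is $\gamma<1$ for every distribution, reflecting the identity $\mathbb E\|v\|^2=\mathbb E\|u\|^2$. As $q\to\infty$, the threshold on $\gamma$ tends to $1/\sqrt n$. This is the deterministic small-gain threshold for a delay that varies arbitrarily over $n$ values; compare Reference [7]. Between the two, Equation 5 improves the $1/t$ bound of Reference [10] to $t^{-\kappa}$ for the loops considered here.

The present criteria use only gain information. Unlike the conic-sector conditions of Reference [10] and the LTI test of Reference [9], they do not address single loops of gain above one.

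## 4 Numerical Example

Reference [10] studies five distributions on $\{1,\dots,5\}$. Distribution $\mathbb P_1$ is $(0.01,0.01,0.01,0.01,0.96)$, $\mathbb P_2$ is $(0.05,0.05,0.05,0.1,0.75)$, and $\mathbb P_3$ is uniform. Distributions $\mathbb P_4$ and $\mathbb P_5$ are the reversals of $\mathbb P_2$ and $\mathbb P_1$. Table 1 evaluates Theorem 2 for each, using
$$\mathbb EN^2=2-\sum_jp_j^2,\qquad\mathbb EN^3=5-6\sum_jp_j^2+2\sum_jp_j^3.$$

| Distribution | $q=1$ | $q=2$ | $q=3$ | $q\to\infty$ | $\kappa$ at $\gamma=0.9$ |
|---|---|---|---|---|---|
| $\mathbb P_1,\mathbb P_5$ | 1 | 0.981 | 0.965 | 0.447 | 5.8 |
| $\mathbb P_2,\mathbb P_4$ | 1 | 0.916 | 0.866 | 0.447 | 2.3 |
| $\mathbb P_3$ | 1 | 0.863 | 0.798 | 0.447 | 1.6 |
| Infimum over all i.i.d. delays | 1 | 0.841 | 0.765 | 0 | 1.5 |

*Table 1. Thresholds on the loop gain $\gamma$ for a bounded $q$th moment of the energy, and the worst tail exponent. Values are rounded.*

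Reference [10] reports gain bounds from 2.1 to 3.9 for a plant of gain about 2, with the uniform distribution giving the largest. Because $\mathbb E\|v\|^2=\mathbb E\|u\|^2$, an i.i.d. input delay never increases the gain in expectation, so this spread comes from the sufficient LMI used there. The uniform distribution is, however, the worst for higher moments, by Corollary 1. At $\gamma=0.9$ it allows infinite variance of the energy, while $\mathbb P_1$ guarantees five finite moments. Finite variance is inexpensive to secure: $\gamma\le0.84$ ensures it for every i.i.d. delay, bounded or not.

## 5 Conclusion

In this paper, the worst-case energy of strictly causal loops with gain below one and an i.i.d. input delay was determined. Theorem 1 showed that one perpetuity is extremal for all increasing convex costs, and Theorem 2 gave the exact moment thresholds and a tail bound whose exponent is attained for bounded delays. Theorem 3 extended the moment thresholds to networks of independent sampling and holding links, and Theorem 4 exhibited heavy tails in an LTI loop. The exact thresholds within the class of LTI loops, and for general Markov delays, are not determined here.
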